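# Generic identifiability up to finite ambiguity in nonparametric dynamic networks with hidden nodes: an exact rank test for band-limited data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fully measured dynamic network with an invertible noise model, disturbances can take over the role of excitation signals. This paper determines what disturbances reveal when nodes are hidden and noise sources may outnumber the sensors. The topology and the locations of sensors, excitations and noise sources are given but arbitrary. Modules and noise filters are strictly stable causal filters without an order bound, and genericity is meant in the sense of Baire category. An iterated rank condition is shown to be necessary and sufficient for a module to be generically determined, up to finitely many candidates, by second-order data on any closed frequency band in $(0,\pi)$. It can be verified in randomized polynomial time. On the whole frequency axis the condition remains sufficient, and it remains necessary for complex-valued networks with direct feedthrough. For the latter class, generic uniqueness is characterized as well. A sufficient disconnecting-set condition follows, in which one suitably placed sensor lets any number of noise sources act as excitations.

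## 1 Introduction

A linear dynamic network represents an interconnected system by a graph whose vertices are signals and whose edges are transfer functions, called modules. Network identifiability concerns whether the modules are determined by the second-order properties of the measured signals [2,3]. Its generic version often leads to conditions on vertex disjoint paths [4].

Shi, Cheng and Van den Hof [1] obtained such conditions for subnetworks when all internal signals are measured. In their analysis the unmeasured white noises count as excitation sources, because the transfer matrix from the noises to the internal signals is the canonical spectral factor of the disturbance spectrum. As they point out in Section 8 of [1], this reasoning does not carry over to networks with unmeasured nodes. There may then be more noise sources than sensors, and the spectral factor no longer reflects the graph.

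Existing work on this situation follows three lines. The first uses only the responses to measured excitations. A rank test then decides generic local identifiability [5], or finite ambiguity in algebraic terms [6], which is weaker than uniqueness [7]. The second exploits the disturbances through equivalent noise models, Wiener filters or predictor models [8,9,10]. The third applies the half-trek criterion for static latent variable models [11] to the spectrum [12]. The last two lines give sufficient conditions, each tied to one way of extracting the module.

Our objective is a necessary and sufficient condition that accounts for all second-order information, for any graph and any instrumentation. Solving the spectral equations frequency by frequency is not enough, since causality couples the frequencies. We show that for band-limited data the effect of causality is captured exactly by a finite recursion of linear subspaces. The resulting test does not depend on the band or on which modules have a delay. Without noise it reduces to the test of [5].

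The model set is nonparametric, and a generic model in it is not rational. Moreover, for real signals observed on the whole frequency axis, the test is sufficient but not always necessary. Section 7 discusses both restrictions.

Several ingredients have precedents. Causality restricts the solutions of the dynamic errors-in-variables problem [13], and the lags of one instrument can identify several effects in autoregressive models [14]. Lemma 1 is a polynomial version of the fact that generic Hardy functions have no pseudocontinuation [15]. Treating a variable and its conjugate as independent, and deforming analytic discs, are standard methods in CR geometry [16]. Coefficients of algebraic relations are used for the identifiability of differential equation models in [17].

Section 2 formulates the problem. The rank condition is presented in Section 3 and its verification in Section 4. Section 5 treats uniqueness, and Section 6 derives a disconnecting-set condition. The longer proofs are collected in the Appendix.

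## 2 Preliminaries and problem formulation

### 2.1 Dynamic networks

Consider the network
$$
w(t)=G(q)w(t)+R(q)r(t)+H(q)e(t),
$$
where $w$ contains the internal signals, $r$ contains the measured excitation signals, and $e$ is unmeasured white noise with identity covariance, uncorrelated with $r$. Only a subset $\mathcal C$ of $p$ internal signals is measured. The matrix $H$ may have any number of columns, and it need not be monic or minimum phase. Feedback loops are allowed. Correlated disturbances and sensor noise are modeled by additional sources and nodes.

### 2.2 Model sets

Let $\mathcal A$ be the Banach algebra of functions $f(\omega)=\sum_{k\in\mathbb Z}f_ke^{-i\omega k}$ with
$$
\|f\|=\sum_k(1+|k|)|f_k|<\infty .
$$
Its causal elements, those with $f_k=0$ for $k<0$, form the algebra $\mathcal A_+$ of strictly stable filters [18]. Their complex conjugates are called anticausal.

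Every entry of $G$, $R$ and $H$ is either a fixed real constant or one of the filters $\theta_1,\dots,\theta_n\in\mathcal A_+$. Each $\theta_i$ occupies exactly one entry. It is declared known or unknown, and it may be declared strictly proper. The impulse response coefficients range either over $\mathbb R$ for all filters or over $\mathbb C$ for all filters.

Replacing the filters by a vector $a\in\mathbb C^n$ gives matrices $G(a),R(a),H(a)$. Put $\Delta(a)=\det(I-G(a))$. We assume $\Delta(0)\ne0$, so that the fixed constants alone form a well-posed network.

**Definition 1.** The model set $\Theta$ consists of all $\theta=(\theta_1,\dots,\theta_n)$ of the declared type for which $\Delta(\theta)$ is invertible in $\mathcal A_+$.

Thus $\Theta$ is the set of stable interconnections, a nonempty open subset of a Banach space. A property holds *generically* if it holds on a residual subset of $\Theta$, i.e. on a set containing a countable intersection of open dense sets. Genericity also refers to the known filters, but not to the fixed constants.

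### 2.3 Network identifiability

Let $F(a)$ consist of the rows of $(I-G(a))^{-1}H(a)$ indexed by $\mathcal C$. Let $P(a)$ list the entries in the same rows of $(I-G(a))^{-1}R(a)$, together with the coordinates $a_i$ of the known filters. Define
$$
\Phi(a,b)=F(a)F(b)^T .
$$
A *band* $\mathcal I$ is a closed subinterval of $[-\pi,\pi]$ of positive length, possibly the whole axis. The second-order data of a model on $\mathcal I$ are
$$
P(\theta(\omega)),\qquad \Phi\big(\theta(\omega),\bar\theta(\omega)\big),\qquad \omega\in\mathcal I. \tag{1}
$$
The second object is the spectrum of the disturbances at the sensors. Two models are *equivalent* if their data (1) coincide.

The target is a module $g(a)=a_i$. More generally, $g$ may be any real polynomial in $a$ and $1/\Delta(a)$, such as a closed-loop transfer function. A subnetwork is treated module by module.

**Definition 2.** Let $A_g(\theta)=\{g(\theta'):\theta'\in\Theta\text{ is equivalent to }\theta\}$. The target $g$ is

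- *generically finitely identifiable* if $A_g(\theta)$ is generically finite;
- *generically identifiable* if $A_g(\theta)$ generically has one element.

The competing model $\theta'$ need not be generic or close to $\theta$. The following assumption is used only for necessity.

**Assumption 1.** At least one of the following holds:

(a) $\mathcal I\subset(0,\pi)$;

(b) the coefficients are complex and no filter is declared strictly proper.

Case (a) only requires that arbitrarily small neighborhoods of zero and of the Nyquist frequency are left out.

### 2.4 Problem formulation

**Example 1.** Three hidden nodes are driven by unit white noises and feed three measured nodes, each of which also has its own disturbance. There is no measured excitation, and
$$
F(\theta)=\begin{bmatrix}
\theta_1&\theta_2&\theta_3&\theta_4&0&0\\
\theta_5&\theta_6&0&0&\theta_7&0\\
\theta_8&\theta_9&\theta_{10}&0&0&\theta_{11}
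\end{bmatrix},
$$
where only $\theta_1$ and $\theta_2$ are known. The data contain
$$
\Phi_{21}=\theta_5\bar\theta_1+\theta_6\bar\theta_2,\qquad
\Phi_{32}=\theta_8\bar\theta_5+\theta_9\bar\theta_6 .
$$
At a single frequency these are two equations in four unknowns. Small changes in the other entries of $\Phi$ can be absorbed by $\theta_7,\theta_{10},\theta_{11}$, so none of the four modules is determined.

However, two different causal solutions of the first equation would make $\bar\theta_1/\bar\theta_2$ a quotient of causal filters. Generically this is impossible. Hence $\theta_5,\theta_6$ are identifiable, and the same argument then applies to the second equation.

In a general network the useful equations are nonlinear and cannot be read off from $\Phi$. The problem is to find everything that such reasoning can identify, to do so efficiently, and to prove that nothing else is identifiable.

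### 2.5 Notation and standard facts

The fields of real rational functions of $a$ and of $(a,b)$ are $\mathbb R(a)$ and $\mathbb R(a,b)$. Differentials are written $dP$ and $dg$. The partial differentials of $\Phi$ are
$$
\partial_a\Phi\,x=(dF(a)x)F(b)^T,\qquad
\partial_b\Phi\,y=F(a)(dF(b)y)^T .
$$
The conjugate transpose of $S$ is $S^*$. We use the following facts.

- **(F1)** A nonzero function in $H^\infty$ has nonzero boundary values almost everywhere [19]. Hence $\mathcal A_+$ has a field of fractions $\mathbb F_+$, whose elements are determined by their values on any set of positive measure.
- **(F2)** An intermediate field of a finitely generated field extension is finitely generated. In characteristic zero, derivations extend to larger fields, and an element is algebraic over a subfield exactly when it is annihilated by all derivations vanishing on that subfield [20].
- **(F3)** If a $C^1$ map between Banach spaces has a surjective derivative at a point, it maps every neighborhood of that point onto a neighborhood of its image [21].

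## 3 Algebraic conditions for identifiability

### 3.1 The rank condition

The first lemma states that generic causal filters satisfy no algebraic relation with anticausal ones.

**Lemma 1.** *Let $\Theta_0$ be the set of $\theta\in\Theta$ such that, for every nonzero polynomial $Q$ in $n$ variables with anticausal coefficients, $Q(\theta)$ does not vanish identically on any interval. Then $\Theta_0$ is residual.*

The proof is given in the Appendix. The lemma suggests treating $a=\theta$ and $b=\bar\theta$ as independent variables. A change of $a$ can remain unnoticed only if, for generic $b$, it is compensated by a change of $b$ that can itself remain unnoticed. Accordingly, define subspaces of $\mathbb R(a)^n$ by
$$
\begin{aligned}
E_0&=\ker dP,\\
E_{k+1}&=\Big\{x\in E_0:\ \partial_a\Phi\,x(a)\in
\operatorname{span}_{\mathbb R(a,b)}\{\partial_b\Phi\,y(b):y\in E_k\}\Big\}.
\end{aligned}\tag{2}
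$$
Note that $x$ may not depend on $b$. The right-hand side of (2) is monotone in $E_k$, and $E_1\subseteq E_0$. The sequence therefore decreases and is constant after at most $n$ steps. Put $E_\infty=E_n$.

**Theorem 1.** *Consider the model set of Definition 1 and the condition*
$$
dg\,x=0\quad\text{for all }x\in E_\infty. \tag{3}
$$

*(i) If (3) holds, there is an integer $d$ such that $|A_g(\theta)|\le d$ for every $\theta\in\Theta_0$ and every band.*

*(ii) If (3) fails and Assumption 1 holds, then $A_g(\theta)$ is uncountable for all $\theta$ in a nonempty open subset of $\Theta$. This remains true if $\theta'$ is restricted to any neighborhood of $\theta$.*

*Hence, under Assumption 1, $g$ is generically finitely identifiable if and only if (3) holds.*

For a module $\theta_i$, condition (3) says that all vectors in $E_\infty$ have $x_i=0$. If $H=0$, then $E_\infty=E_0$ and (3) is the test of [5]. If $g$ is a rational function of $P(a)$, $P(b)$ and $\Phi(a,b)$, then $dg$ already vanishes on $E_1$. Thus (3) covers every criterion that recovers the module rationally from the data at one frequency.

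**Example 2.** In Example 1, $E_0$ is given by $x_1=x_2=0$.

For $k=0$, the span in (2) consists of all $3\times3$ matrices $S$ with $S_{21}=0$. The $(2,1)$ entry of $\partial_a\Phi\,x$ is $x_5b_1+x_6b_2$, so $E_1$ adds the constraints $x_5=x_6=0$.

For $k=1$, the span shrinks to $S_{21}=S_{12}=S_{32}=0$. This requires $x_8b_5+x_9b_6=0$, so $E_2$ adds $x_8=x_9=0$. The next step adds nothing.

Under Assumption 1, the generically finitely identifiable unknown filters are therefore exactly $\theta_5,\theta_6,\theta_8,\theta_9$.

### 3.2 Algebraic interpretation of the recursion

The subspaces $E_k$ describe a growing collection of identifiable functions. Let $K_0\subseteq\mathbb R(a)$ be the field generated over $\mathbb R$ by the entries of $P$. Given $K_k$, let $\mathcal S_k\subseteq\mathbb R(a,b)$ be the ring generated by the entries of $\Phi(a,b)$ and the functions $f(b)$, $f\in K_k$. Consider all relations
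$$
s_0=\sum_{i=1}^m\lambda_i(a)s_i,\qquad s_0,\dots,s_m\in\mathcal S_k,\quad \lambda_i\in\mathbb R(a), \tag{4}
$$
in which $s_1,\dots,s_m$ are linearly independent over $\mathbb R(a)$. Let $K_{k+1}$ be generated by $K_k$ and the coefficients $\lambda_i$ of all these relations, and put $K_\infty=\bigcup_kK_k$.

**Lemma 2.** *For every $k$, including $k=\infty$,*
$$
E_k=\{x\in\mathbb R(a)^n: df\,x=0\text{ for all }f\in K_k\}.
$$

A function in $K_\infty$ may be undefined at a competing model. We therefore approach that model along the curve
$$
\gamma(\varepsilon)=\big(e^{\varepsilon}-1,\ e^{\varepsilon^2}-1,\ \dots,\ e^{\varepsilon^n}-1\big),\qquad\varepsilon\in\mathbb R .
$$
Its components are algebraically independent, as their growth rates show.

**Lemma 3.** *Let $\theta\in\Theta_0$, and let $\theta'\in\Theta$ be equivalent to $\theta$. Then every $f\in K_\infty$ satisfies*
$$
\lim_{\varepsilon\to0}f\big(\theta'(\omega)+\gamma(\varepsilon)\big)=f(\theta(\omega))
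\quad\text{for almost all }\omega\in\mathcal I. \tag{5}
$$

Both lemmas and Theorem 1(ii) are proved in the Appendix.

*Proof of Theorem 1(i).* By Lemma 2 and (F2), condition (3) means that $g$ is algebraic over $K_\infty$. Let
$$
g^d+\sum_{i<d}f_ig^i=0,\qquad f_i\in K_\infty,
$$
be its minimal equation. Evaluate it at $\theta'+\gamma(\varepsilon)$ and let $\varepsilon\to0$. Lemma 3 gives
$$
g(\theta')^d+\sum_{i<d}f_i(\theta)\,g(\theta')^i=0
$$
almost everywhere on $\mathcal I$, and hence in $\mathbb F_+$. This polynomial has at most $d$ roots in the field $\mathbb F_+$. ∎

In particular, every target that belongs to $K_\infty$ is generically identifiable.

## 4 Verification of the rank condition

Computing (2) symbolically may produce very large expressions. The following algorithm uses only numerical linear algebra.

**Algorithm 1.** *Input:* the structure of the network and a target $g$.

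1. Draw independent standard Gaussian points $a^{k,\nu}\in\mathbb R^n$ for $0\le k\le n$ and $1\le\nu\le n$.
2. Set $E_0^\nu=\ker dP(a^{0,\nu})$ for all $\nu$.
3. For $k=0,\dots,n-1$ and all $\nu$, let $E_{k+1}^\nu$ consist of those $x\in\ker dP(a^{k+1,\nu})$ for which
$$
\partial_a\Phi(a^{k+1,\nu},a^{k,\mu})\,x\in\partial_b\Phi(a^{k+1,\nu},a^{k,\mu})\,E_k^\mu,\qquad \mu=1,\dots,n.
$$
4. Accept if $dg(a^{n,1})$ vanishes on $E_n^1$.

**Proposition 1.** *With probability one, Algorithm 1 accepts if and only if (3) holds. For a module, it uses a number of arithmetic operations polynomial in the size of the network. If the fixed constants are rational, (3) can be decided for a module in bounded-error probabilistic polynomial time.*

*Proof.* We show by induction that, almost surely, $E_k^\nu$ is the value of $E_k$ at $a^{k,\nu}$. Outside a proper algebraic set, the inclusion in (2) has the form $M(a,b)x=0$ for a polynomial matrix $M$. Thus $E_{k+1}$ is the part of $E_0$ annihilated by $M(a,b)$ for all $b$.

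For fixed $a$, the rows of all these matrices span a space of dimension at most $n$. Each independent sample of $b$ almost surely enlarges the span found so far, unless that span is already complete. Hence $n$ samples suffice, which proves the induction step.

Step 3 involves $n^3$ inclusions, each handled by Gaussian elimination on matrices of size $O(n+p^2)$. For the last claim, run the algorithm with indeterminates in place of the samples. Every intermediate quantity is a quotient of polynomials given by arithmetic circuits of polynomial size. Each pivot test is then an identity test for such a circuit, which can be done in randomized polynomial time with exponentially small error [22]. ∎

## 5 Conditions for uniqueness

We now show that uniqueness reduces to a question at a single frequency, once the functions in $K_\infty$ are added to the data.

By (F2), $K_\infty$ has a finite list $c$ of generators, which we take to include the entries of $P$. Define
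$$
\Psi(a,b)=\big(c(a),\,c(b),\,\Phi(a,b)\big),
$$
and let $Y$ be the complex Zariski closure of its image. Let $\xi(a)$ be a real polynomial $n\times s$ matrix whose columns form a basis of $E_\infty$. Fix a nonzero polynomial $\varpi(a,b)$ such that the following hold wherever $\varpi\ne0$:

- **(R1)** At both $a$ and $b$, $\Delta\neq0$, $c$ is defined, and the columns of $\xi$ form a basis of $\ker dc$.
- **(R2)** $\Psi(a,b)$ is a smooth point of $Y$, and $d\Psi$ maps onto the tangent space there.
- **(R3)** The maps $\partial_a\Phi\,\xi(a)$ and $\partial_b\Phi\,\xi(b)$ have the same range.
- **(R4)** If (3) fails, then $dg(a)\xi(a)\ne0$.

Such a polynomial exists. Property (R1) follows from Lemma 2, (R2) from generic smoothness, and (R4) from the definition of $\xi$. In (R3), one inclusion holds because $E_\infty$ is a fixed point of (2), and the other follows from $\Phi(b,a)=\Phi(a,b)^T$. The set
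$$
\mathcal U=\{a\in\mathbb C^n:\varpi(a,\bar a)\ne0\}
$$
is open and dense.

**Theorem 2.** *Consider the model set of Definition 1 and any band. The target $g$ is generically identifiable if, for all $a,a'\in\mathcal U$,*
$$
c(a)=c(a'),\quad\Phi(a,\bar a)=\Phi(a',\bar a')\quad\Longrightarrow\quad g(a)=g(a'). \tag{6}
$$
*Under Assumption 1(b), this condition is also necessary.*

The proof is given in the Appendix. Condition (6) is finite-dimensional, but no polynomial-time test is claimed for it.

**Remark 1.** Under Assumption 1(a), the proof of Theorem 1(ii) applies to every $\theta$ with $\theta(\mathcal I)\subset\mathcal U$. For $\theta\in\Theta_0$, the frequencies with $\theta(\omega)\in\mathcal U$ form an open dense set. So if (3) fails, every model in $\Theta_0$ is ambiguous on all sufficiently narrow bands around such frequencies in $(0,\pi)$.

## 6 A disconnecting-set-based condition

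The indirect method in Section 7 of [1] needs only a few measured nodes, but it requires all external signals that it uses to be measured. The results above show that, for identifiability, noise sources can be admitted as well.

Consider the graph with one edge for every nonzero entry of $G$, $R$ and $H$. Write $b_{\mathcal V_1\to\mathcal V_2}$ for the maximum number of vertex disjoint paths from $\mathcal V_1$ to $\mathcal V_2$. A $\mathcal V_1-\mathcal V_2$ disconnecting set is a set of vertices meeting every path from $\mathcal V_1$ to $\mathcal V_2$. Let $\mathcal N_j^-$ be the set of internal signals with an edge to $w_j$, and let $\bar{\mathcal W}_j\subseteq\mathcal N_j^-$ contain the inputs of the target modules.

**Theorem 3.** *Let every nonzero entry of $G$, $R$ and $H$ be one of the filters $\theta_i$, except that columns of $R$ may be unit vectors. Choose $\mathcal Z\subseteq\mathcal C$. Let $\bar{\mathcal X}$ consist of all noise sources with a path to $\mathcal Z$ and any selection of measured excitations. Suppose that $\bar{\mathcal X}$ has no edge to $w_j$, and that there is a $\bar{\mathcal X}-(\mathcal N_j^-\setminus\bar{\mathcal W}_j)$ disconnecting set $\mathcal D$ with*
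$$
b_{\bar{\mathcal X}\to\bar{\mathcal W}_j\cup\mathcal D}=|\bar{\mathcal W}_j|+|\mathcal D|,
\qquad \bar{\mathcal W}_j\cup\mathcal D\cup\{w_j\}\subseteq\mathcal C .
$$
*Then every module in $G_{j\bar{\mathcal W}_j}$ is generically identifiable from any band.*

*Proof.* Put $T=(I-G(a))^{-1}[R(a)\ \ H(a)]$ and $U=\bar{\mathcal W}_j\cup\mathcal D$. By Theorem 5 of [1], the rows of $T_{(\mathcal N_j^-\setminus\bar{\mathcal W}_j)\bar{\mathcal X}}$ are linear combinations of the rows of $T_{\mathcal D\bar{\mathcal X}}$. The equation of $w_j$ therefore gives
$$
T_{j\bar{\mathcal X}}=\lambda\,T_{U\bar{\mathcal X}}
$$
for a row vector $\lambda$ over $\mathbb R(a)$ whose $\bar{\mathcal W}_j$-part is $G_{j\bar{\mathcal W}_j}$. Consequently,
$$
\Phi_{jz}=\lambda\Phi_{Uz}\quad(z\in\mathcal Z),\qquad
T_{jr}=\lambda T_{Ur}\quad(r\in\bar{\mathcal X}\text{ measured}). \tag{7}
$$
Expand the entries of $\Phi$ in an $\mathbb R(a)$-basis chosen among them. The coordinates lie in $K_1$, so (7) becomes a linear system for $\lambda$ with coefficients in $K_1$.

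Let $\mu$ solve the homogeneous system. Then
$$
\sum_e\big(\mu T_{Ue}(a)\big)T_{ze}(b)=0\qquad(z\in\mathcal Z).
$$
For the sources $e$ that reach $z$, the functions $T_{ze}(b)$ are linearly independent, since each is a nonzero linear form in its own column of $H$. Together with the equations for the measured excitations, this gives $\mu T_{U\bar{\mathcal X}}=0$.

The generic rank of $T_{U\bar{\mathcal X}}$ equals $b_{\bar{\mathcal X}\to U}=|U|$ by Proposition 3 of [1], so $\mu=0$. The solution of (7) is thus unique and has its entries in $K_1$. The proof of Theorem 1(i) applies with $d=1$. ∎

**Example 3.** Let $u_1,\dots,u_m$, $y$ and $z$ be measured, with target modules $u_i\to y$. Each $u_i$ shares a noise source with $y$. Hidden nodes $h_1,\dots,h_m$ have edges $h_i\to u_i$ and $h_i\to z$, and every node also has its own noise source. Theorem 3 applies with $\mathcal Z=\{z\}$ and $\mathcal D=\emptyset$. Hence all $m$ confounded modules are generically identifiable with one auxiliary sensor and no actuator. An instrumental variable argument at a single frequency would need $m$ instruments.

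## 7 Rational models and the whole frequency axis

Rational models do not belong to $\Theta_0$, and Theorem 1(i) makes no exact claim about them. It does have an approximate consequence that covers such models, as well as errors in the data.

**Corollary 1.** *Let (3) hold, and fix $\beta,\epsilon>0$. There is an open dense subset of $\Theta$, in which models with finite impulse response (FIR) filters are dense, with the following property. For each $\theta$ in it there are $\delta>0$ and at most $d$ filters such that $g(\theta')$ is uniformly within $\epsilon$ of one of them whenever $\theta'\in\Theta$, $\|\theta'\|\le\beta$, $\|\Delta(\theta')^{-1}\|\le\beta$, and the data of $\theta'$ and $\theta$ differ by less than $\delta$ on $\mathcal I$.*

*Proof.* Let $\theta\in\Theta_0$, and take the filters in $A_g(\theta)$. Closed balls of $\mathcal A_+$ are compact under uniform convergence. If no $\delta$ existed, a subsequence of counterexamples $\theta'$ would therefore converge uniformly, together with $\Delta(\theta')^{-1}$. The limit would be a model equivalent to $\theta$ whose target is not in $A_g(\theta)$, a contradiction. All models sufficiently close to $\theta$ inherit the property with $\delta/2$. ∎

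For real signals on the whole axis, (3) need not be necessary. Consider two measured nodes in a feedback loop, with strictly proper modules and independent disturbances. Here $\partial_b\Phi$ is onto, so $E_\infty=E_0$ and (3) fails. Yet spectral factorization identifies both modules [3]. Theorem 1 shows that this identifiability is lost, on an open set of models, as soon as small neighborhoods of $0$ and $\pi$ are removed.

Information of this kind can be combined with the test. Any transfer function that is known to agree for equivalent models may be appended to $P$, and Theorem 1(i) continues to hold with the same proof.

## 8 Conclusion

For nonparametric dynamic networks with arbitrary topology, hidden nodes and noise sources, generic finite identifiability from second-order data on a band in $(0,\pi)$ is equivalent to an iterated rank condition. The condition can be tested in randomized polynomial time. It can certify modules that the data at a single frequency do not determine, and it leads to a disconnecting-set condition in which noise sources replace actuators. An exact condition for general networks with real signals on the whole frequency axis remains open.

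## Appendix

### Proof of Lemma 1

With $z=e^{i\omega}$, anticausal functions belong to $H^\infty$ of the unit disc. Fix an interval $I$ with rational endpoints, nonnegative integers $m,k,M$, and $\alpha\in\{0,\dots,m\}^n$. Let $N$ be the set of $\theta$ that satisfy a relation
$$
\sum_{\beta\le\alpha}q_\beta\,\theta^\beta=0\quad\text{almost everywhere on }I. \tag{8}
$$
Here $\beta$ ranges over $\{0,\dots,m\}^n$ in lexicographic order, $q_\beta\in H^\infty$, $\|q_\beta\|_\infty\le M$, and the $k$th Taylor coefficient of $q_\alpha$ has modulus at least one.

Countably many sets of this form cover $\Theta\setminus\Theta_0$. Each is closed, because the balls of $H^\infty$ are weak-$*$ sequentially compact. It remains to show that $N$ has empty interior.

Otherwise its interior contains an FIR model $\theta^0$. For large $\nu$, it then also contains the models
$$
\theta_i^{\nu}=\theta_i^0+\nu^{-2}z^{-\nu(m+1)^{n-i}},\qquad i=1,\dots,n,
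$$
which converge to $\theta^0$ in norm. By (F1), the relation (8) for $\theta^\nu$ extends to $0<|z|<1$.

For $\beta<\alpha$ we have $\sum_i\beta_i(m+1)^{n-i}<\sum_i\alpha_i(m+1)^{n-i}$. Hence $(\theta^\nu)^\beta/(\theta^\nu)^\alpha\to0$ uniformly on $|z|=1/2$. The coefficients $q_\alpha$ in these relations then tend to zero uniformly on that circle. This contradicts the bound on their $k$th Taylor coefficient. ∎

### Proof of Lemma 2

The claim is clear for $k=0$. Assume it for $k$. Let $x\in E_k$, and let $D_x$ be the derivation $f\mapsto df\,x$ of $\mathbb R(a)$.

The extensions of $D_x$ to $\mathbb R(a,b)$ are the maps $f\mapsto\partial_af\,x+\partial_bf\,y$ with $y\in\mathbb R(a,b)^n$. By the induction hypothesis, such an extension annihilates all $f(b)$, $f\in K_k$, exactly when $y$ lies in the span of $E_k$ evaluated at $b$. Thus $x\in E_{k+1}$ if and only if $D_x$ has an extension $D$ that vanishes on $\mathcal S_k$.

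If $D$ exists, applying it to (4) gives $\sum_i(D_x\lambda_i)s_i=0$. So $D_x$ annihilates every $\lambda_i$, and hence $K_{k+1}$.

Conversely, let $D_x$ annihilate $K_{k+1}$. Choose a basis $(s_i)$ of the $\mathbb R(a)$-algebra spanned by $\mathcal S_k$, with all $s_i\in\mathcal S_k$, and define
$$
D\Big(\sum_i\mu_is_i\Big)=\sum_i(D_x\mu_i)s_i .
$$
Every element of $\mathcal S_k$, including $1$ and the products $s_is_j$, has its coordinates in $K_{k+1}$. Therefore $D$ is a derivation that extends $D_x$ and vanishes on $\mathcal S_k$. It extends to $\mathbb R(a,b)$ by (F2). This proves the claim for $k+1$, and the case $k=\infty$ follows by intersection. ∎

### Proof of Lemma 3

Write $a_\varepsilon=\theta'(\omega)+\gamma(\varepsilon)$. For a nonzero polynomial $Q$, the function $\varepsilon\mapsto Q(a_\varepsilon)$ is analytic and not identically zero. So every rational function is defined at $a_\varepsilon$ for small $\varepsilon\ne0$.

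Since $\theta\in\Theta_0$, a nonzero $f\in\mathbb R(a)$ gives a nonzero element $f(\theta)$ of $\mathbb F_+$. By (F1), the functions satisfying (5) therefore form a field. This field contains $K_0$. Assume that it contains $K_k$, and consider a relation (4).

*Step 1: the functions $s_i(\theta,\bar\theta)$, $1\le i\le m$, are linearly independent over $\mathbb F_+$ on $\mathcal I$.* Write
$$
s_i=\frac1{h(b)}\sum_\beta\sigma_{i\beta}(a)\,b^\beta
$$
with a common polynomial $h$. The matrix $(\sigma_{i\beta})$ has full row rank over $\mathbb R(a)$, so $(\sigma_{i\beta}(\theta))$ has full row rank over $\mathbb F_+$.

Suppose $\sum_i\mu_is_i(\theta,\bar\theta)=0$ almost everywhere on $\mathcal I$, with $\mu_i\in\mathbb F_+$. Clearing denominators and conjugating gives a polynomial in $\theta$, with anticausal coefficients, that vanishes on $\mathcal I$. Its coefficients vanish because $\theta\in\Theta_0$. Thus $\sum_i\mu_i\sigma_{i\beta}(\theta)=0$ for all $\beta$, and $\mu=0$.

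*Step 2: passing to the limit.* Write $\lambda_i=Q_i/Q_0$ with polynomials $Q_0,\dots,Q_m$. The Taylor coefficients of $Q_i(a_\varepsilon)$ in $\varepsilon$ are polynomials in $\theta'$ and hence causal. So, for some integer $\kappa\ge0$,
$$
Q_i(a_\varepsilon)=\varepsilon^\kappa\big(q_i(\omega)+O(\varepsilon)\big),\qquad i=0,\dots,m,
$$
with $q_i\in\mathcal A_+$ not all zero.

The two models have the same spectrum on $\mathcal I$, and the functions in $K_k$ have real coefficients and satisfy (5). Therefore $s_i(a_\varepsilon,\bar a_\varepsilon)\to s_i(\theta,\bar\theta)$ almost everywhere on $\mathcal I$. Evaluate $Q_0s_0=\sum_{i\ge1}Q_is_i$ at $(a_\varepsilon,\bar a_\varepsilon)$, divide by $\varepsilon^\kappa$ and let $\varepsilon\to0$. Comparing the result with (4) at $(\theta,\bar\theta)$ gives
$$
\sum_{i=1}^m\big(q_i-q_0\lambda_i(\theta)\big)s_i(\theta,\bar\theta)=0 .
$$
By Step 1, $q_i=q_0\lambda_i(\theta)$ for all $i\ge1$. In particular $q_0\ne0$. Hence $\lambda_i(a_\varepsilon)\to q_i/q_0=\lambda_i(\theta)$ almost everywhere, which proves (5) for $K_{k+1}$. ∎

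### Proof of Theorem 1(ii)

Two auxiliary results are needed. For $a\in\mathcal U$, let
$$
J(a)=\partial_a\Phi(a,\bar a)\,\xi(a):\mathbb C^s\to\mathbb C^{p\times p},
$$
and let $\Pi(a)$ be the orthogonal projection onto its range, for the Frobenius inner product.

**Lemma 4.** *The rank of $J$ is constant on $\mathcal U$, and $\Pi(a)$ commutes with $S\mapsto S^*$. The map $(u,v,S)\mapsto(u,v,\Pi(a)S)$ is injective on a neighborhood of $\Psi(a,\bar a)$ in $Y$. The radius of this neighborhood can be chosen uniformly for $a$ in a compact subset of $\mathcal U$.*

*Proof.* We have $(J(a)t)^*=\partial_b\Phi(a,\bar a)\xi(\bar a)\bar t$. By (R3), the range of $J(a)$ is therefore closed under conjugate transposition, which gives the commutation property.

By (R1)–(R3), the tangent vectors of $Y$ of the form $(0,0,S)$ are exactly those with $S$ in the range of $J(a)$. Thus $J(a)$ has rank $\dim Y-2(n-s)$, and the stated map is an immersion at $\Psi(a,\bar a)$. Uniform local injectivity follows from the continuity of $\Pi$ and compactness. ∎

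Let $\mathcal B$ be the algebra of restrictions to $\mathcal I$ of the complex functions in $\mathcal A$, with the quotient norm. By Wiener's lemma, an element of $\mathcal B$ without zeros on $\mathcal I$ is invertible.

**Lemma 5.** *Let $\mathcal I\subset(0,\pi)$. The strictly proper FIR filters with real coefficients are dense in $\mathcal B$. Moreover, the open set $\{\theta\in\Theta:\theta(\mathcal I)\subset\mathcal U\}$ is nonempty.*

*Proof.* It suffices to approximate a Laurent polynomial $f$ in $\zeta=e^{-i\omega}$. Take a closed annular sector $\Omega$ that avoids the real axis and contains the arc $\{e^{-i\omega}:\omega\in\mathcal I\}$ in its interior. Let $\Omega'$ be its mirror image in the real axis. The set $\Omega\cup\Omega'\cup\{0\}$ has connected complement.

By Runge's theorem [19], there are polynomials converging uniformly to $f$ on $\Omega$, to $\overline{f(\bar\zeta)}$ on $\Omega'$, and to $0$ at the origin. Taking real parts of the coefficients and deleting the constant term preserves this convergence. All derivatives converge near the arc. Multiplication by a smooth cutoff then shows convergence in $\mathcal B$.

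For the second claim, $\Delta$ is affine in $a_i$, with slope $\Delta_i$ independent of $a_i$. The flow of the vector field $\Delta\,\partial/\partial a_i$ is
$$
a_i\mapsto a_i+\Delta(a)\,\frac{e^{\tau\Delta_i(a)}-1}{\Delta_i(a)} .
$$
It is entire in $(a,\tau)$ and multiplies $\Delta$ by $e^{\tau\Delta_i}$. Compose these $n$ flows, starting at $a=0$. This gives an entire map $\Gamma:\mathbb C^n\to\mathbb C^n$ with real Taylor coefficients such that $\Gamma(0)=0$, $d\Gamma(0)=\Delta(0)I$, and $1/(\Delta\circ\Gamma)$ is entire.

Choose $v$ with $\Gamma(v)\in\mathcal U$. Choose a vector $\iota$ of real strictly proper FIR filters that is close to $v$ on $\mathcal I$. Then $\theta=\Gamma(\iota)$ is real and strictly proper, belongs to $\Theta$, and maps $\mathcal I$ into $\mathcal U$. ∎

Now suppose that (3) fails and Assumption 1(a) holds. Fix any $\theta\in\Theta$ with $\theta(\mathcal I)\subset\mathcal U$.

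*Step 1: deformations that preserve $c$.* Let $\mathcal T$ be the Banach space of $s$-vectors of strictly proper filters with real coefficients. For small $t\in\mathcal T$, solve
$$
\frac{d\vartheta}{d\tau}=\xi(\vartheta)\,t,\qquad\vartheta(0)=\theta,
$$
in $\mathcal A_+^n$, and put $\theta^t=\vartheta(1)$. Then $\theta^t\in\Theta$. The map $t\mapsto\theta^t$ is $C^1$, with derivative $t\mapsto\xi(\theta)t$ at $0$. Since $dc\,\xi=0$, we have $c(\theta^t)=c(\theta)$ on $\mathcal I$. In particular, $P$ is preserved.

*Step 2: the remaining equation.* Write $J=J(\theta)$, $\Pi=\Pi(\theta)$ and $\ell=dg(\theta)\xi(\theta)$, as functions on $\mathcal I$. Since $J$ has constant rank, the holomorphic functional calculus applied to $JJ^*$ shows that $\Pi$ and the pseudoinverse $J^+$ have entries in $\mathcal B$.

Let $B_1,\dots,B_{p^2}$ be a real basis of the Hermitian $p\times p$ matrices, and put $v_i=J^+B_i$. Then $Jv_i=\Pi B_i$ is Hermitian.

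Take a nonzero smooth real function with zero mean and support outside $\mathcal I$, and let $\psi$ be its strictly causal part. Then $\operatorname{Re}\psi=0$ on $\mathcal I$. By (F1), $\psi(\omega_0)\ne0$ for some $\omega_0\in\mathcal I$.

The vectors $v_i$ and the columns of $I-J^+J$ span $\mathbb C^s$ at $\omega_0$. By (R4), one of them, denoted $v_0$, satisfies $(\ell v_0)(\omega_0)\ne0$. The matrix $Jv_0$ is Hermitian. Put $\alpha=1/(\psi\ell v_0)(\omega_0)$ and define
$$
N(t)=\Big(\Pi\big[\Phi(\theta^t,\overline{\theta^t})-\Phi(\theta,\bar\theta)\big],\ \
\operatorname{Re}\big(\alpha\,[g(\theta^t)-g(\theta)](\omega_0)\big)\Big).
$$
This is a $C^1$ map from a neighborhood of $0$ in $\mathcal T$ to $\mathcal H\times\mathbb R$, where
$$
\mathcal H=\{S\in\mathcal B^{p\times p}:S=S^*=\Pi S\}.
$$
Its derivative at $0$ is
$$
Lt=\big(Jt+(Jt)^*,\ \operatorname{Re}(\alpha\ell t)(\omega_0)\big).
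$$
The same formula defines a bounded real-linear operator on $\mathcal B^s$.

*Step 3: $L$ maps $\mathcal T$ onto $\mathcal H\times\mathbb R$.* Let $(S,\sigma)$ have norm one, and write $S=\sum_iy_iB_i$ with real-valued $y_i\in\mathcal B$. Extend each $y_i$ to a real-valued element of $\mathcal A$. Make its mean zero by subtracting a multiple of a fixed bump function supported outside $\mathcal I$. The strictly causal part $\tau_i$ of the result satisfies $2\operatorname{Re}\tau_i=y_i$ on $\mathcal I$. Hence, for a suitable real number $\rho$,
$$
t^\sharp=\sum_{i\ge1}\tau_iv_i+\rho\,\psi v_0 \tag{9}
$$
satisfies $Lt^\sharp=(S,\sigma)$. Both $\|\tau_i\|$ and $|\rho|$ can be bounded independently of $(S,\sigma)$.

The vector $t^\sharp$ need not come from $\mathcal T$. Split the Fourier coefficients of $\tau_i$ and $\rho\psi$ into real and imaginary parts. This writes $t^\sharp=\sum_k\phi_ku_k$, where the $\phi_k$ are real strictly proper filters of bounded norm, and the $u_k\in\mathcal B^s$ form a fixed finite list.

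By Lemma 5, replace the $u_k$ once and for all by sufficiently close vectors of real FIR filters. We obtain $t\in\mathcal T$ with
$$
\|t\|\le C,\qquad\|Lt-(S,\sigma)\|\le\tfrac12,
$$
where $C$ does not depend on $(S,\sigma)$. Repeating the construction on the residual and summing the geometric series proves surjectivity.

*Step 4: conclusion.* By (F3), for every sufficiently small real $\sigma$ there is a small $t$ with $N(t)=(0,\sigma)$. By Step 1 and Lemma 4, $\Psi(\theta^t,\overline{\theta^t})=\Psi(\theta,\bar\theta)$ on $\mathcal I$. So $\theta^t$ is equivalent to $\theta$, and different values of $\sigma$ give different targets $g(\theta^t)$. Together with Lemma 5, this proves the claim under Assumption 1(a).

Under Assumption 1(b) it suffices to treat the whole axis, where $\mathcal B=\mathcal A$. Fix $a_0\in\mathcal U$, regarded as a constant model. Let $\mathcal T=\mathcal A_+^s$ with complex coefficients, take $\psi=\sqrt{-1}$, and keep $\Pi$ and $\alpha$ at their values for $a_0$.

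At $\theta=a_0$ the vectors $v_i$ are constant. Every real-valued $y_i\in\mathcal A$ equals $2\operatorname{Re}\tau_i$ for a causal $\tau_i$. Hence (9) itself belongs to $\mathcal T$, and $L$ is onto. Surjectivity is an open condition, so the derivative of $N$ is onto for all $\theta$ near $a_0$. Step 4 applies to these models. ∎

### Proof of Theorem 2

*Sufficiency.* Let $\theta\in\Theta_0$, and let $\theta'$ be equivalent to it. The frequencies in $\mathcal I$ with $\theta(\omega)\in\mathcal U$ form a nonempty relatively open set. Take such an $\omega$ at which (5) holds for all entries of $c$, and put $a_0=\theta(\omega)$.

Since $\mathcal U$ is dense, Lemma 3 provides points $a'_\nu\in\mathcal U$ with $a'_\nu\to\theta'(\omega)$ and $c(a'_\nu)\to c(a_0)$. The spectra agree, so
$$
\Psi(a'_\nu,\bar a'_\nu)\to\Psi(a_0,\bar a_0).
$$

The involution $(u,v,S)\mapsto(\bar v,\bar u,S^*)$ sends $\Psi(a,b)$ to $\Psi(\bar b,\bar a)$. It therefore acts on $Y$ and fixes every point $\Psi(a,\bar a)$. Near the smooth point $\Psi(a_0,\bar a_0)$, its fixed set in $Y$ is a real manifold.

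The map $a\mapsto\Psi(a,\bar a)$ is a submersion onto this manifold at $a_0$. Indeed, by (R2) every fixed tangent vector has the form $d\Psi(x,y)$, and it then equals $d\Psi(x',\bar x')$ with $x'=(x+\bar y)/2$.

Consequently there are $a_\nu\to a_0$ with $\Psi(a_\nu,\bar a_\nu)=\Psi(a'_\nu,\bar a'_\nu)$. Condition (6) gives $g(a_\nu)=g(a'_\nu)$, and in the limit $g(\theta(\omega))=g(\theta'(\omega))$. This holds on a set of positive measure, so $g(\theta)=g(\theta')$ by (F1).

*Necessity.* Let $a_0,a_0'\in\mathcal U$ violate (6). By (R2), $\Psi$ has a local holomorphic section on $Y$ through $(a_0',\bar a_0')$. Apply this section to $\Psi(a,\bar a_0)$ and keep the first component. This gives a holomorphic map $\chi$ near $a_0$ with
$$
\chi(a_0)=a_0',\qquad c\circ\chi=c .
$$
For $\theta$ near the constant model $a_0$, the power series of $\chi$ defines a model $\theta''=\chi(\theta)$ near $a_0'$. Deform it as in Step 1 above, with $t\in\mathcal A_+^s$, to obtain $\theta'=(\theta'')^t$. Consider
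$$
(\theta,t)\mapsto\Big(\theta,\ \Pi(a_0')\big[\Phi(\theta',\bar\theta')-\Phi(\theta,\bar\theta)\big]\Big).
$$
The second component vanishes at $(a_0,0)$, and its derivative in $t$ is onto by the argument for Assumption 1(b).

By (F3), every $\theta$ near $a_0$ admits a small $t$ for which the second component is zero. Since $c(\theta')=c(\theta)$, Lemma 4 shows that $\theta'$ is equivalent to $\theta$ on the whole axis. Their targets are close to $g(a_0')$ and $g(a_0)$ respectively, and therefore differ. Uniqueness thus fails on a nonempty open set. ∎
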